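\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\ehat}{\widehat{e}}
\newcommand{\bmax}{\Delta^{max}_{b}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}
\title{Welfare of Data Markets with Externality: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the fixed-price data market of Hossain and Chen, in which every purchase harms the other buyers and the platform makes the purchaser repay a fraction $\alpha$ of the predicted harm. Their main theorem says that the $n$ buyers then have dominant strategies, and that the worst-case welfare loss lies between $n(1-\alpha)$ and $n(1-\alpha)+\bmax$, where $\bmax$ measures prediction error. We read both dominance and the upper bound off a single identity, and obtain the lower bound from a market with one seller. The shorter argument also improves the error term to $\alpha\bmax$, which is tight. We next apply it to buyers who learn over time, where it saves a factor of two. Lastly, we give a short proof of the welfare guarantee under joint externality.
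\end{abstract}

\section{Introduction}
A dataset can be sold to any number of competing firms, and each sale may hurt the firms that are not party to it. Hossain and Chen \cite{HC} capture this in a game where buyers choose datasets at posted prices. Left alone, these buyers ignore the harm they do and can reach an equilibrium with very poor welfare. The main result of \cite{HC}, their Theorem 1, is that a revenue-neutral transaction cost repairs this, to a degree set by the strength of the intervention and the accuracy of the platform's predictions.

The original proof of the upper bound solves a small optimization problem for each buyer, and the lower bound requires finding the social optimum of a two-seller market. The two bounds also differ by the prediction error. We therefore ask:
\begin{itemize}
    \item Can the welfare guarantee be seen directly from a buyer's utility?
    \item How much welfare can prediction error really cost?
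    \item Does the same reasoning cover learning buyers and richer externalities?
\end{itemize}

\subsection{Our contributions}
Our approach is to track the \emph{uncompensated} externality, the part of the harm for which a victim is not repaid. A buyer's utility is a term that she alone controls, minus the uncompensated externality she suffers. At equilibrium all the first terms are maximal, so welfare can be lost only through the second.

After recalling the model in section \ref{section:model}, we use this in section \ref{section:known} to prove all of \cite[Theorem 1]{HC}, with the sharper upper bound $n(1-\alpha)+\alpha\bmax$. The proof relies on no lemma or outside result. The rest of the paper consists of by-products that this proof does not need: the exact worst case at every level of prediction error (Proposition \ref{prop:exact}), a better online welfare bound (section \ref{section:online}), and a short proof of the joint externality guarantees (section \ref{section:joint}). Section \ref{section:discussion} concludes.

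\section{Related Works}
The closest work is that of Hossain and Chen \cite{HC}, to whom the model, the transaction cost and the main theorem are due. We follow the statements and numbering of their arXiv version, whose proof is the only one we know of. It bounds the change in a buyer's predicted externality by $\min(1,v/\alpha)$, where $v$ is the change in her gain. It then substitutes this into a rearranged welfare difference, and maximizes the result over $v$ by balancing the two branches of the minimum. Our proof has none of these steps, and since it never divides by $\alpha$, it includes the case $\alpha=0$. Two of our ingredients have close relatives in \cite{HC}. Their online analysis splits the externality as $e=\alpha\ehat+(1-\alpha)\ehat+b$, although it uses Theorem 1 as a separate input. Their lower bound, like ours, spreads one unit of harm evenly over a buyer's rivals.

The principles behind our argument are classical. Charging agents for the harm they cause goes back to Pigou \cite{Pigou}; see Babaioff et al.\ \cite{BMN} for a worst-case study of such taxes. Bounding the welfare of an equilibrium by comparing welfare with a potential function \cite{MS} is the method of Anshelevich et al.\ \cite{ADKTWR}, and our upper bounds are additive instances of it. With exact predictions, buyers in the main model act like the partially altruistic players of Chen et al.\ \cite{CKKS}. Meir and Parkes \cite{MP} study agents who optimize a distorted objective more generally.

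Lastly, externality among data buyers has been studied in auctions \cite{ADHR}, and we refer to \cite{survey} for a survey of data markets. Recent works consider pairwise exchange under negative externality \cite{YK} and price competition among sellers \cite{RGSS}, which are different games from the one analyzed here.

\section{Model}\label{section:model}
\paragraph{Market Structure:} There are $n\ge 2$ buyers and finitely many sellers, each offering one dataset at a posted price. An \emph{order} $\gamma$ is a set of sellers, possibly empty. Buyer $i$ places an order $\gamma_i$, and $S=(\gamma_1,\dots,\gamma_n)$ is the resulting profile. Gains, externalities and predictions are random in \cite{HC}, but the game depends only on their means, so we work with expected values throughout.

\paragraph{Buyer's Utility:} Order $\gamma$ gives buyer $i$ a \emph{net gain} $g_i(\gamma)\in[-1,1]$. This is a performance increase in $[0,1]$ minus a price in $[0,1]$, and $g_i(\emptyset)=0$. The order of buyer $j$ imposes an \emph{externality} $e_{ij}(\gamma_j)$ on each buyer $i\ne j$. The total harm done by any one buyer is normalized:
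\begin{equation}\label{eq:scale}
    \sum_{i\ne j}e_{ij}(\gamma)\in[0,1]\qquad\text{for every buyer $j$ and order $\gamma$.}
\end{equation}

\begin{definition}[Utility and Welfare]
If the platform charges buyer $i$ the amount $\T_i(S)$, her utility is
\[
    u_i(S)=g_i(\gamma_i)-\sum_{j\ne i}e_{ij}(\gamma_j)-\T_i(S).
\]
The social welfare is $sw(S)=\sum_i u_i(S)$, and $S^*$ denotes a profile that maximizes it.
\end{definition}

\paragraph{Game and Solution Concept:} Buyers move simultaneously. An order is \emph{dominant} if it is a best response to all choices of the other buyers. A profile is a \emph{pure Nash equilibrium} (PNE) if every buyer is playing a best response.

\begin{definition}[WRaE]
The \textbf{welfare regret at equilibrium} is the minimum of $sw(S^*)-sw(S)$ over all PNE $S$.
\end{definition}

\section{Welfare Regret with Known Utility}\label{section:known}
We first recall the intervention of \cite{HC}. The platform predicts each externality, and the buyer who causes it pays a fraction of the prediction to the buyer who suffers it.

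\begin{definition}[Predicted Externality]
A predictor is any family of functions $\ehat_{ij}$ satisfying the normalization \eqref{eq:scale}. Its bias is $b_{ij}=e_{ij}-\ehat_{ij}$, and
\[
    \bmax=\sum_{j}\sum_{i\ne j}\max_{\gamma,\gamma'}|b_{ij}(\gamma)-b_{ij}(\gamma')|.
\]
\end{definition}

\begin{definition}[Transaction Cost]
For $\alpha\in[0,1]$, the transaction cost and the \textbf{effective utility} of buyer $i$ are
\[
    \T_i(S)=\alpha\sum_{j\ne i}\big(\ehat_{ji}(\gamma_i)-\ehat_{ij}(\gamma_j)\big),
    \qquad
    u_i^e(\gamma)=g_i(\gamma)-\alpha\sum_{j\ne i}\ehat_{ji}(\gamma).
\]
\end{definition}

Every payment goes from one buyer to another, so $\sum_i\T_i(S)=0$. We can now state the main theorem. It is \cite[Theorem 1]{HC} with $\alpha\bmax$ in place of $\bmax$. As there, the lower bound $n(1-\alpha)$ refers to the worst case and is approached as $\epsilon\to0$. For $\alpha=1$ it is trivial, because WRaE is nonnegative.

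\begin{theorem}\label{theorem:main}
Under the transaction cost above, every maximizer $\gamma_i^d$ of $u_i^e$ is a dominant strategy for buyer $i$. Every PNE $S^d$ satisfies
\[
    sw(S^*)-sw(S^d)\le n(1-\alpha)+\alpha\bmax,
\]
so WRaE obeys the same bound. Conversely, for $0<\epsilon\le1-\alpha$, there is a market whose WRaE is at least $n(1-\alpha-\epsilon)$ for every predictor.
\end{theorem}

\begin{proof}
Substituting $\T_i$ into the utility gives
\begin{equation}\label{eq:identity}
    u_i(S)=u_i^e(\gamma_i)-\sum_{j\ne i}r_{ij}(\gamma_j),
    \qquad\text{where}\quad
    r_{ij}=e_{ij}-\alpha\ehat_{ij}=(1-\alpha)e_{ij}+\alpha b_{ij}.
\end{equation}
The sum does not involve $\gamma_i$. Hence, whatever the others do, the best responses of buyer $i$ are exactly the maximizers of $u_i^e$.

\emph{Upper bound:} Add \eqref{eq:identity} over all buyers and move from $S^*$ to $S^d$. No term $u_i^e$ decreases. The total of the $e_{ij}$ rises by at most $n$, by \eqref{eq:scale}, and the total of the $b_{ij}$ rises by at most $\bmax$, by definition. So welfare falls by at most $(1-\alpha)n+\alpha\bmax$.

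\emph{Lower bound:} Take one seller. Buying yields net gain $\alpha+\epsilon$ and imposes externality $\frac1{n-1}$ on each other buyer, while abstaining imposes none. For any predictor, buying raises the transaction cost by at most $\alpha$, so everyone buys in the only PNE. Its welfare is $n(\alpha+\epsilon-1)$, whereas welfare is $0$ if everyone abstains.
\end{proof}

Adding free datasets that affect neither gains nor externalities extends the lower bound to any number of sellers. The same market also closes the gap between the two bounds, once we let the platform underestimate the harm of a purchase.

\begin{prop}\label{prop:exact}
Fix $n$, $\alpha$ and $D\ge0$. The supremum of WRaE over all markets and predictors with $\bmax\le D$ is exactly $n(1-\alpha)+\alpha\min(D,2n)$.
\end{prop}

\begin{proof}
\emph{Upper bound:} Theorem \ref{theorem:main} gives $n(1-\alpha)+\alpha D$. Moreover, the total of the $r_{ij}=e_{ij}-\alpha\ehat_{ij}$ always lies in $[-\alpha n,n]$, so the same proof gives $n+\alpha n=n(1-\alpha)+2\alpha n$.

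\emph{Lower bound:} Let $\theta=1-\min(D,2n)/n\in[-1,1]$, so that the claimed value is $n(1-\alpha\theta)$. We may assume that it is positive and pick $0<\epsilon\le1-\alpha\theta$. In the one-seller market, change the net gain from buying to $\alpha\theta+\epsilon\in[-1,1]$. Let every $\ehat_{ij}$ equal $\frac{1+\theta}{2(n-1)}$ for buying and $\frac{1-\theta}{2(n-1)}$ for abstaining. This is a valid predictor, and the two values of each $b_{ij}$ differ by $\frac{1-\theta}{n-1}$, so $\bmax=n(1-\theta)\le D$. Buying changes the transaction cost by exactly $\alpha\theta$, so again everyone buys. The resulting welfare is $n(\alpha\theta+\epsilon-1)$, against $0$ if everyone abstains. Now let $\epsilon\to0$.
\end{proof}

\section{Online setting with learning buyers}\label{section:online}
We now let buyers return to the market for $T$ rounds and choose their orders by arbitrary, possibly randomized, learning rules. Let $S^t=(\gamma_1^t,\dots,\gamma_n^t)$ be the profile in round $t$.

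\begin{definition}[Online Regret]
The \textbf{effective regret} of buyer $i$ and the \textbf{welfare regret} are
\[
    R_d^i(T)=\E\sum_{t=1}^T\big[u_i^e(\gamma_i^d)-u_i^e(\gamma_i^t)\big],
    \qquad
    R_w(T)=\E\sum_{t=1}^T\big[sw(S^*)-sw(S^t)\big].
\]
\end{definition}

By \cite[Theorem 4]{HC}, $R_w(T)$ is at most $2nT(1-\alpha)+2T\bmax$ plus the buyers' total effective regret. The factor of two comes from comparing welfare first between $S^*$ and $S^d$, and then between $S^d$ and $S^t$. Since identity \eqref{eq:identity} holds at every profile, one comparison is enough.

\begin{cor}
For any learning rules, $R_w(T)\le nT(1-\alpha)+\alpha T\bmax+\sum_i R_d^i(T)$.
\end{cor}

\begin{proof}
Add \eqref{eq:identity} over all buyers and move from $S^*$ to $S^t$. The term $u_i^e$ falls by at most $u_i^e(\gamma_i^d)-u_i^e(\gamma_i^t)$, because $\gamma_i^d$ maximizes it. As before, the total of the $r_{ij}$ rises by at most $n(1-\alpha)+\alpha\bmax$. Sum over $t$ and take expectations.
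\end{proof}

\section{The Joint Externality Model}\label{section:joint}
In the joint model of \cite{HC}, each of $e_{ij}$, $\ehat_{ij}$ and $b_{ij}$ depends on both $\gamma_i$ and $\gamma_j$. We write $e_{ij}(S)$ for the value at profile $S$. Utilities and transaction costs are given by the same formulas, and the normalization again places the total externality $H(S)=\sum_j\sum_{i\ne j}e_{ij}(S)$ in $[0,n]$. A PNE need not exist here, so we use an approximate notion.

\begin{definition}[Approximate Equilibrium]
A profile is an $\varepsilon$-PNE if every unilateral deviation raises the deviator's utility by at most $\varepsilon$.
\end{definition}

The next statement combines Theorems 6 and 7 of \cite{HC}. The potential function and the existence argument below are theirs. For the welfare bound, they follow a sequence of best responses from the social optimum. We instead take a maximizer of the potential and argue as in Theorem \ref{theorem:main}.

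\begin{theorem}
Under joint externality, let $\varepsilon=\max_i\varepsilon_i$, where
\[
    \varepsilon_i=2\left|\alpha-\tfrac12\right|\sum_{j\ne i}\max_S|\ehat_{ji}(S)-\ehat_{ij}(S)|+\sum_{j\ne i}\max_S|b_{ji}(S)-b_{ij}(S)|.
\]
Then there is an $\varepsilon$-PNE $S^q$ with $sw(S^*)-sw(S^q)\le n/2$.
\end{theorem}

\begin{proof}
Let $S^q$ maximize $\Phi(S)=\sum_i g_i(\gamma_i)-\frac12H(S)$. Suppressing arguments, we have
\[
    u_i=\Big[g_i-\tfrac12\sum_{j\ne i}(e_{ij}+e_{ji})\Big]
    +\sum_{j\ne i}\Big(\big(\tfrac12-\alpha\big)(\ehat_{ji}-\ehat_{ij})+\tfrac12(b_{ji}-b_{ij})\Big).
\]
The square bracket collects all terms of $\Phi$ that involve $\gamma_i$, so buyer $i$ cannot raise it by deviating from $S^q$. The remaining sum always lies in $[-\varepsilon_i/2,\varepsilon_i/2]$, so she gains at most $\varepsilon_i$. Finally, $sw=\Phi-\frac12H$. In moving from $S^*$ to $S^q$, the potential $\Phi$ does not decrease and $H$ rises by at most $n$, so welfare falls by at most $n/2$.
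\end{proof}

The bound $n/2$ cannot be lowered in general. With $\alpha=\frac12$ and exact predictions we have $\varepsilon=0$, and the one-seller markets of Theorem \ref{theorem:main} are joint instances whose WRaE approaches $n/2$.

\section{Discussion}\label{section:discussion}
Each welfare guarantee above has the same explanation. Welfare is a quantity that the equilibrium maximizes, minus a leftover externality, and the loss is at most the range of that leftover. In the main model this accounting is exact in the worst case. For an error budget $D\le2n$, Proposition \ref{prop:exact} gives worst-case WRaE $n-\alpha(n-D)$. A platform guarding against the worst case should therefore choose $\alpha=1$ when $D<n$, and should not intervene when $D>n$. This threshold is not visible in the bound $n(1-\alpha)+D$, which always favors larger $\alpha$.

We have not revisited the bandit analysis of \cite{HC}, which bounds the effective regret of individual buyers and is separate from the welfare question. We also leave open the exact worst case under joint externality for general $\alpha$ and bias.

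\end{document}
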